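\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\sX}{\mathcal X}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\sW}{\mathcal W_\sigma}
\newcommand{\B}{\mathsf B}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Computational Dichotomy for Occupancy-Ratio Evaluation\\ without Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Realizability of the discounted occupancy ratio makes off-policy evaluation
statistically possible without Bellman completeness. We ask whether it also
makes evaluation as easy to compute as supervised learning, and we classify all
models that apply a continuous monotone link to a linear function of $d$
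features. Suppose the ratio lies in a known positive interval and transitions
have bounded densities between known strata. If the link takes a value outside
that interval, a one-sided fitted iteration reaches any fixed accuracy in time
polynomial in $d$. Otherwise, under the subexponential hardness of Learning with
Errors, no polynomial-time algorithm estimates the policy value to constant
accuracy. Thus a log-linear ratio clipped on one side is tractable, while one
clipped on both sides is not. The lower bound holds at every discount factor,
even when the value function is realizable too. It applies to models for which
supervised learning is efficient, evaluation under completeness is efficient,
and polynomially many samples suffice. It also extends to complete trajectories
from a known logging policy. At horizon $H$, evaluation then needs time
$2^{H^{1-o(1)}}$, against $2^{O(H)}$ for ordinary importance sampling.
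\end{abstract}

\section{Introduction}

Fitted methods evaluate a policy by solving a sequence of supervised learning
problems. Their classical analysis assumes Bellman completeness, which says
that the hypothesis class contains the target of every one of these problems
\citep{munos,chen}. Completeness has two effects. It keeps the iteration
stable, and it makes each supervised problem well specified.

Occupancy ratios give stability by other means. Minimax estimators are
consistent when both the ratio and the value function are realizable
\citep{uehara}. \citet{fore} recently showed that the ratio alone is enough.
Their method, \textsc{FORE}, projects an adjoint Bellman update onto a convex
class of log-ratios, and it converges because the update contracts relative
entropy. For log-linear models each step is a convex program. They also propose
running the method with boosted trees or neural networks.

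These results leave the second effect of completeness unaddressed. Under
realizability only the fixed point belongs to the class, so the intermediate
problems can be misspecified. If a class of ratios can be learned efficiently
in the supervised setting, can a policy whose ratio lies in that class be
evaluated efficiently?

We answer this question for single-index ratios $\sigma(\theta^\top\phi)$ with
a monotone link $\sigma$. For Lipschitz links, supervised learning is efficient
under every covariate distribution. Evaluation behaves differently, and the
deciding property is whether the true ratio can saturate the link at both ends.
For example, suppose the ratio is known to lie in $[1/2,2]$. The links
\[
 e^t,\qquad \min\{e^t,2\},\qquad \max\{e^t,1/2\}
\]
are then tractable, whereas $\min\{\max\{e^t,1/2\},2\}$ and $2^{\tanh t}$ are
cryptographically hard.

\medskip
\noindent\textbf{Contributions.}
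\begin{enumerate}
\item We give a polynomial-time approximation scheme for every link that leaves
the known range of the ratio (Theorem~\ref{thm:alg}). It needs neither
completeness nor convexity of the log-ratio class. Its iterates approach the
true ratio from one side, so their total mass measures progress.

\item We prove that every other link is hard (Theorem~\ref{thm:hard}). The
result concerns the scalar policy value and covers all algorithms. Both the
ratio and the value function are exactly realizable in the hard instances.
Hence the realizability assumptions behind fitted, minimax and doubly robust
estimators do not suffice for efficient evaluation.

\item We extend the lower bound to complete trajectories from a known, uniform
logging policy (Theorem~\ref{thm:traj}). In this family, modeling the ratio
reduces the sample size, but the running time remains nearly exponential in the
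horizon.
\end{enumerate}

\subsection{Related Work}

\paragraph{Evaluation under realizability.}
Marginalized importance sampling replaces products of action probabilities by an
occupancy ratio \citep{liu,nachum,uehara}. \citet{huang} fit such ratios by
regression under a completeness condition, which \citet{fore} remove for convex
log-ratio classes. Tournament methods compare candidates pairwise
\citep{xie,tournament}. For general classes, these guarantees assume exact
optimization or enumeration. We know of no earlier computational lower bound
for evaluation under ratio realizability that separates it from supervised
learning.

\paragraph{Lower bounds in reinforcement learning.}
Value realizability alone is statistically insufficient \citep{wang,foster}.
Our instances are statistically easy. \citet{kane} prove computational hardness
for control with linear optimal values. \citet{golowich} and \citet{rohatgi}
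separate exploration from regression by cryptographic arguments.
\citet{golowich} also note that offline learning in block MDPs, where
completeness holds, does reduce to regression under coverage. Our problem
involves neither exploration nor policy optimization. The idea of slowing down
a process so that trajectories reveal only isolated transitions appears in the
statistical lower bounds of \citet{jia}.

\paragraph{Learning with noise and calibration.}
Our cryptographic building block, Lemma~\ref{lem:signal}, adapts the
construction used by \citet{dk} and \citet{dkmr} for halfspaces with Massart
noise; see also \citet{tiegel}. From them we take the hidden periodic signal
with a randomly varying period, rejection sampling, and the polynomial feature
lift. That construction is hard because its labels deviate from the model. The
new step is a recursive construction that embeds it in an exactly realizable
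evaluation problem. Our algorithm combines approachability \citep{blackwell},
the randomization between adjacent forecasts used in online calibration
\citep{dfoster,gupta}, and one-sided polynomial tests of the kind used in
reliable learning \citep{kanade}.

\section{Setup and the Dichotomy}

\subsection{MDP and target occupancy}

Let $\sX$ be the state--action space, $P$ the transition kernel induced by the
target policy, $d_0$ the initial law, and $\gamma\in(0,1)$ the discount. The
learner receives independent draws $X^0\sim d_0$ and independent transitions
$(X,Y,X^+)$ with $X\sim\nu$ and $X^+\sim P(\cdot\mid X)$. The reward
$Y\in[0,R_{\max}]$ may depend on $X^+$, and $r(x)=E(Y\mid X=x)$. We write
$\nu(f)=\int f\,\dd\nu$, and $f\nu$ for the measure with density $f$.

The discounted occupancy is $d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^td_0P^t$. Its
ratio, the value function, and the policy value are
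\[
 \omega=\frac{\dd d_\pi}{\dd\nu},\qquad
 Q=\sum_{t\ge0}\gamma^tP^tr,\qquad
 V=\nu(\omega r)=(1-\gamma)\,d_0(Q).
\]
An $L^1(\nu)$ estimate of $\omega$ gives an estimate of $V$ by reweighting
rewards. Put $P^*w=\dd\{(w\nu)P\}/\dd\nu$. The operator $P^*$ is positive and
preserves integrals. The adjoint Bellman operator satisfies
\begin{equation}\label{eq:B}
 \B w:=(1-\gamma)\frac{\dd d_0}{\dd\nu}+\gamma P^*w
 =\omega+\gamma P^*(w-\omega).
\end{equation}
The measure $(\B w)\nu$ has the unbiased estimate
\begin{equation}\label{eq:unbiased}
 (1-\gamma)\delta_{X^0}+\gamma w(X)\delta_{X^+}.
\end{equation}
In general, we say that a signed measure can be \emph{sampled} if we can draw
independent unbiased estimates of it with a bounded number of atoms and bounded
total variation.

\subsection{Single-index ratio models}

Each observed $x$ comes with features $\phi(x)\in[-1,1]^d$. A \emph{link} is a
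continuous nondecreasing function $\sigma:\R\to\R$ that takes values both below
and above one. The last requirement only excludes trivial models, because
$\nu(\omega)=1$. Let
\[
 \sW=\{\sigma(\theta^\top\phi):\|\theta\|_2\le d\}.
\]
Any polynomial norm bound reduces to this one by padding the features. Fix
known constants $0<\tau_\ell<1<\tau_u<\infty$.

\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*]
\item\label{A1} \textit{Ratio envelope.} We have $d_\pi\ll\nu$ and
$\tau_\ell\le\omega\le\tau_u$, $\nu$-almost everywhere.
\item\label{A2} \textit{Ratio realizability.} We have $\omega\in\sW$.
\item\label{A3} \textit{Stratified one-step smoothing.} There is a known
partition of $\sX$ into at most $d$ strata $\sX_j$ such that the law of
$(X,X^+)$ given $X\in\sX_i$ and $X^+\in\sX_j$ is at most
$C\,\nu(\cdot\mid\sX_i)\otimes\nu(\cdot\mid\sX_j)$.
\end{enumerate}
Condition~\ref{A1} and the occupancy equation give
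\begin{equation}\label{eq:cover}
 (1-\gamma)d_0+\gamma\tau_\ell\,\nu P\le\tau_u\nu,
\end{equation}
so the densities in \eqref{eq:B} exist. Condition~\ref{A3} holds with one
stratum when the transition density relative to $\nu$ is at most $C$. Several
strata allow, for example, a separate bound at each time step.

Call the link \emph{confined} if $\sigma(\R)\subseteq[\tau_\ell,\tau_u]$. If
$\sigma$ is not confined, Condition~\ref{A1} bounds the true index
$\theta^\top\phi$ on at least one side. If it is confined, the index may be
large in both directions.

Our lower bounds use the following form of the Learning with Errors (LWE)
assumption \citep{regev}.
\begin{enumerate}[label=\textbf{(H)},ref=H]
\item\label{H} \textit{Subexponential LWE.} There are a polynomially bounded
modulus $q=q(k)\ge k^2$ and integer error laws $\chi_k$, with
$\chi_k(|e|>q/k)\to0$, for which the following holds. Let $s$ be uniform on
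$\{\pm1\}^k$. For every $\alpha<1$ and all large $k$, no circuit of size
$2^{k^\alpha}$ has advantage $2^{-k^\alpha}$ in distinguishing uniform elements
of $\mathbb Z_q^{k+1}$ from samples $(a,\langle a,s\rangle+e\bmod q)$, each with
a fresh uniform $a\in\mathbb Z_q^k$ and a fresh $e\sim\chi_k$.
\end{enumerate}
This is a nonuniform version of the hypothesis used by \citet{dkmr}. Passing
from uniform secrets to sign secrets costs a logarithmic factor in the
dimension and a polynomial factor in the noise \citep{micciancio}.

\begin{theorem}[Dichotomy]\label{thm:main}
Assume Condition~\ref{H}. Fix a link $\sigma$, an envelope
$[\tau_\ell,\tau_u]$, and $\gamma\in(0,1)$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For all fixed $C$, $R_{\max}$ and $\varepsilon>0$, some algorithm with
running time polynomial in $d$ estimates $V$ within $\varepsilon$, with
probability at least $2/3$, on every instance satisfying
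Conditions~\ref{A1}--\ref{A3}.
\item The link $\sigma$ is not confined.
\end{enumerate}
\end{theorem}

The two directions are Theorems~\ref{thm:alg} and~\ref{thm:hard}, and the first
is unconditional. In upper bounds we count an evaluation of $\sigma$ as one
operation and ignore inverse-polynomial rounding errors. The next proposition
uses standard arguments to show that the hard models are easy in three
neighboring settings.

\begin{proposition}[Supervised learning, completeness, and sample size]
\label{prop:easy}
Let $\sigma$ be a confined Lipschitz link. Below, ``polynomial'' means
polynomial in $d$, $1/\varepsilon$ and $1/(1-\gamma)$.
\begin{enumerate}[label=(\roman*)]
\item For any $\nu$ and $w\in\sW$, if $\nu$ and $w\nu$ can be sampled, one can
find $\widehat w\in\sW$ with $E\|\widehat w-w\|_{L^2(\nu)}\le\varepsilon$ in
polynomial time. This covers well-specified regression with bounded labels and
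well-specified density-ratio estimation.
\item Under Conditions~\ref{A1} and~\ref{A2} and adjoint completeness,
$\B\sW\subseteq\sW$, one can estimate $\omega$ within $\varepsilon$ in
$L^1(\nu)$ in polynomial time.
\item Under Conditions~\ref{A1} and~\ref{A2} alone, polynomially many samples
suffice for the same accuracy.
\end{enumerate}
\end{proposition}

\section{One-Sided Fitted Occupancy-Ratio Evaluation}

Suppose $\sup\sigma>\tau_u$, so that the true index is bounded above. If
$w\le\omega$, then \eqref{eq:B} gives $\B w\le\omega$ and
$1-\nu(\B w)=\gamma\{1-\nu(w)\}$. For such $w$, the missing mass $1-\nu(w)$
equals the $L^1$ error. A fitted step therefore does not have to approximate
$\B w$. It only has to stay below $\omega$ and retain the mass of $\B w$.

\subsection{One-sided regression}

\begin{lemma}[One-sided regression]\label{lem:reg}
Fix $\epsilon>0$ and a continuous nondecreasing $\psi$ with $\sup\psi>1$. Let
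$\nu'$ be a measure of mass at most one, and let $g=\psi(\theta^\top\phi)$ for
an unknown $\theta$ with $\|\theta\|_2\le d$. Suppose that $0\le g\le1$ and
$f\le g$, $\nu'$-almost everywhere, and that $\nu'$ and $f\nu'$ can be sampled.
In time polynomial in $d$ and $1/\zeta$, one can construct an efficiently
evaluable $\widehat g:\sX\to[0,1]$ such that, with probability at least
$1-\zeta$,
\[
 \nu'\{(\widehat g-g)_+\}\le\epsilon\,\nu'(1)+\zeta,
 \qquad
 \nu'(\widehat g)\ge\nu'(f)-\epsilon\,\nu'(1)-\zeta .
\]
\end{lemma}

\begin{proof}[Proof sketch]
We construct a randomized forecast with values in a grid. On each level set,
the forecast is required not to exceed $f$ when tested against squares of
low-degree polynomials in $\phi$. These are semidefinite constraints, and
approachability satisfies them together with the mass constraint. The forecast
overshoots $g$ where the index is low. Because the index is bounded above, a
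single polynomial can be large on that entire half-line and small on the
remaining bounded interval.
\end{proof}

No closeness between $f$ and $g$ is assumed, and $f$ need not lie in any class.

\subsection{Algorithm and guarantee}

Condition~\ref{A3} turns a small average overshoot of $w$ on each stratum into a
uniformly small overshoot of $\B w$. Subtracting a constant then restores the
hypothesis of Lemma~\ref{lem:reg}.

\begin{algorithm}[!htb]
\caption{One-sided fitted iteration, for $\sup\sigma>\tau_u$}\label{alg}
\begin{algorithmic}[1]
\Require Tolerance $\varepsilon_1$ and iteration count $K$
\State Set $\tau=\tau_u-\tau_\ell$, $\Delta=C\varepsilon_1\tau_u/\tau_\ell$, and
$w_0\equiv\tau_\ell$
\State Retain the strata whose empirical mass is at least $\varepsilon_1/d$
\For{$l=0,\ldots,K-1$}
\State On each retained stratum, apply Lemma~\ref{lem:reg} with fresh data to
$f=(\B w_l-\Delta-\tau_\ell)/\tau$
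\State Set $w_{l+1}=\tau_\ell+\tau\widehat g$ on retained strata and
$w_{l+1}=\tau_\ell$ elsewhere
\EndFor
\Ensure $\widehat\omega=w_K$
\end{algorithmic}
\end{algorithm}

When $\inf\sigma<\tau_\ell$, the mirror image of Algorithm~\ref{alg} starts at
$\tau_u$ and descends.

\begin{theorem}[Approximation scheme for unconfined links]\label{thm:alg}
Suppose $\sigma$ is not confined and Conditions~\ref{A1}--\ref{A3} hold. Fix
$\varepsilon>0$. With suitable parameters, Algorithm~\ref{alg} or its mirror
image runs in time polynomial in $d$ and satisfies
$\|\widehat\omega-\omega\|_{L^1(\nu)}\le\varepsilon$ with probability at least
$0.9$. The polynomial depends only on $\sigma$, $\tau_\ell$, $\tau_u$, $C$,
$\gamma$ and $\varepsilon$.
\end{theorem}

\section{Hardness for Confined Links}

\begin{theorem}[Hardness under ratio and value realizability]\label{thm:hard}
Assume Condition~\ref{H}. Let $\sigma$ be confined and let $\gamma\in(0,1)$.
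There are constants $C$, $R_{\max}$ and $\varepsilon>0$, and for every large
$k$ a family of instances of dimension $d=\exp\{O(k^{3/4}\log k)\}$, with the
following properties.
\begin{enumerate}[label=(\roman*)]
\item Every instance satisfies Conditions~\ref{A1}--\ref{A3}. In addition,
$Q=\omega\in\sW$, and $P$ is reversible with respect to $\nu$.
\item For every $\alpha<1$ and all large $k$, no randomized circuit of size
$2^{k^\alpha}$ estimates $V$ within $\varepsilon$ with probability $2/3$ on
every instance.
\end{enumerate}
In particular, no algorithm does so in time $\exp\{(\log d)^c\}$ for any
$c<4/3$.
\end{theorem}

\paragraph{Interpretation.}
The data in these instances are stationary transitions of the target policy
itself. The discount may be arbitrarily small, and the envelope may be
arbitrarily close to one. For Lipschitz links, Proposition~\ref{prop:easy}(i)
implements a well-specified learning oracle for $\sW$ in polynomial time, so no
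efficient reduction to that oracle exists.

\subsection{A hidden signal close to the model}

Write $\sigma_-=\inf\sigma$, $\sigma_+=\sup\sigma$ and
$\beta=\sigma_+-\sigma_-$. The next lemma provides a signal $f_s$ that is
invisible without the key $s$. It also provides two approximations to $f_s$
from the model, one resting on each end of the link.

\begin{lemma}[Hidden signal]\label{lem:signal}
Assume Condition~\ref{H}, let $\sigma$ be confined, fix $p_0\in(0,1/100]$, and
put $\eta=p_0^2$. For all large $k$, there are a finite set $\sZ$ with uniform
law $\mu$, a number $p\in[p_0/2,2p_0]$, features
$\varphi:\sZ\to[-1,1]^{d_1}$ that include a constant, and functions
$f_s,h_s^0,h_s^1:\sZ\to[0,1]$ indexed by $s\in\{\pm1\}^k$, with the following
properties.
\begin{enumerate}[label=(\alph*)]
\item Both $\sigma_-+\beta h_s^0$ and $\sigma_+-\beta h_s^1$ have the form
$\sigma(\theta^\top\varphi)$ with $\|\theta\|_1\le d_1$. Moreover,
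$\log d_1=O(k^{3/4}\log k)$, and $\varphi$ is computable in time polynomial in
$d_1$.
\item The joint law of $(f_s,h_s^0,h_s^1)$ under $\mu$ does not depend on $s$.
Also $\mu(f_s)=p$ and $\mu(f_s^2)\ge p/2$.
\item For $i=0,1$, we have $-\eta\le f_s-h_s^i\le14p_0$ everywhere and
$\mu(|f_s-h_s^i|)\le\eta$.
\item Let $\mu_{s,1}=f_s\mu/p$ and $\mu_{s,0}=(1-f_s)\mu/(1-p)$, with $s$
uniform. For every $\alpha<1$ and all large $k$, no circuit of size
$2^{k^\alpha}$ distinguishes $\bigotimes_i\mu_{s,y_i}$ from $\mu^{\otimes n}$
with advantage $2^{-k^\alpha}$, for any $n$ and $y\in\{0,1\}^n$.
\end{enumerate}
\end{lemma}

One can regard $\mu_{s,y}$ as an encryption of the bit $y$.

\subsection{From approximate to exact realizability}

\begin{proof}[Proof sketch for Theorem~\ref{thm:hard}]
On one copy of $\sZ$, we want the ratio to follow $h_s^0$, so that it is
realizable. We want the initial law and the rewards to follow $f_s$, so that
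they reveal nothing. The discrepancy $f_s-h_s^0$ must then be supplied by the
remaining term of the Bellman equation, the inflow from other states.

We supply it from a second copy of $\sZ$ with an independent key. A transition
between the copies carries, at its second-copy endpoint, an encrypted bit whose
probability encodes the discrepancy at its first-copy endpoint. The true ratio
on the second copy is correlated with that bit, so the Bellman equation
receives the correction although the learner cannot see it. Because the
discrepancy is uniformly small, the second copy needs only half the mass of the
first.

The second copy has its own discrepancy, which a third copy corrects, and so
on. After $k$ levels the uncorrected copy has mass $O(2^{-k})$ and is almost
never observed. A hybrid argument then erases the levels one at a time, from
lightest to heaviest. The result is a featureless instance whose value differs
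by a constant.

The discrepancy is essentially of one sign, and the probability of a rare bit
can be raised much more than it can be lowered. Consecutive levels must
therefore use opposite ends of the link, which is where confinement enters.
\end{proof}

\section{Application to Evaluation from Trajectories}

Off-policy data often consist of whole trajectories with known action
probabilities. Importance sampling then needs no model, but its cost is
exponential in the horizon. Ratio models were introduced to avoid this cost
\citep{liu}. The next result limits how much computation they can save.

\begin{theorem}[A computational curse of horizon]\label{thm:traj}
Assume Condition~\ref{H} and let $\sigma$ be confined. There are constants $A$
and $\varepsilon>0$ and, for every large $H$, a family of MDPs with $A$ actions,
rewards in $[0,A]$, discount $2^{-1/H}$, a fixed initial state, and feature
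dimension $d=\exp\{O(H^{3/4}\log H)\}$, with the following properties. The
target policy always takes action $0$, and the logging policy is uniform.
\begin{enumerate}[label=(\roman*)]
\item The ratio of the two policies' discounted state occupancies belongs to
$\sW$. The target state-value function is this ratio times a known factor in
$[1/2,1]$, except at the initial state, which is never revisited.
\item For every $\alpha<1$ and all large $H$, no randomized circuit of size
$2^{H^\alpha}$ that reads logged trajectories estimates the target's expected
discounted return within $\varepsilon$, with probability $2/3$, on every MDP in
the family.
\item Importance sampling does so in time $2^{O(H)}$. With unrestricted
computation, a number of trajectories polynomial in $H$ suffices on this
family.
\end{enumerate}
\end{theorem}

For a Lipschitz link, a well-specified supervised fit in this family takes time
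polynomial in $d$, which is $2^{O(H^{3/4}\log H)}$. Evaluation is therefore
superpolynomially harder than that fit.

\section{Conclusion}

Ratio realizability replaces completeness statistically, but only partly
computationally. Among single-index models with smoothed transitions, it gives
a polynomial-time approximation scheme exactly when the known range of the
ratio bounds the index on at least one side. In the remaining case, neither
value realizability nor access to trajectories and logging probabilities
restores efficiency. For Lipschitz links, adjoint completeness does.

\medskip
\noindent\textbf{Limitations.}
The lower bounds are conditional on LWE and are quasi-polynomial in $d$. They
use high-degree polynomial features and large weights, and they are worst-case
statements. The exponent in Theorem~\ref{thm:alg} depends on the accuracy and
the discount, so we do not propose the algorithm for practical use. We do not
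know whether Condition~\ref{A3} can be removed from that theorem, or which
unconfined links admit running time polynomial in all parameters at once.

\appendix

\section{Proofs of the upper bounds}

\subsection{Proof of Proposition~\ref{prop:easy}}

For (i), we use the matching-loss argument for generalized linear models; see
\citet{kakade}. Let $w=\sigma(\theta_*^\top\phi)$ and
$w_\theta=\sigma(\theta^\top\phi)$. The vector
$F(\theta)=\nu\{(w_\theta-w)\phi\}$ has unbiased estimates of norm $O(\sqrt d)$.
If $\sigma$ is $L$-Lipschitz, monotonicity gives
\[
 \langle F(\theta),\theta-\theta_*\rangle\ge L^{-1}\|w_\theta-w\|_{L^2(\nu)}^2 .
\]
Run $n$ steps of projected stochastic gradient descent on the ball of radius
$d$. By the regret bound of \citet{zinkevich}, the left side has expectation
$O(d^{3/2}/\sqrt n)$ at a uniformly chosen iterate. Return that iterate.

For (ii), apply (i) repeatedly to $\B w\in\sW$, using \eqref{eq:unbiased}. By
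\eqref{eq:B}, $\B$ is a $\gamma$-contraction in $L^1(\nu)$. After $K$ steps of
accuracy $\varepsilon'$, the expected error is at most
$\gamma^K\tau_u+\varepsilon'/(1-\gamma)$.

For (iii), we use a Scheff\'e tournament \citep{devroye}. Let $\mathcal N$ be a
finite subset of $\sW$ containing some $w^\circ$ with
$\|w^\circ-\omega\|_{L^1(\nu)}\le\zeta$. A net of the parameter ball achieves
this with $\log|\mathcal N|=O(d\log(d/\zeta))$. Put
\[
 S(w,w')=\nu\{(w-\B w)\operatorname{sign}(w-w')\}.
\]
By \eqref{eq:B}, for all $w,w'\in\mathcal N$,
\[
 S(w^\circ,w')\le2\zeta,\qquad
 S(w,w^\circ)\ge(1-\gamma)\|w-w^\circ\|_{L^1(\nu)}-2\zeta .
\]
By Hoeffding's inequality, $O(\zeta^{-2}\log(2|\mathcal N|))$ samples estimate
every $S(w,w')$ within $\zeta$ with probability $0.9$. On that event, the
minimizer of the estimated $\max_{w'}S(w,w')$ is within $6\zeta/(1-\gamma)$ of
$w^\circ$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

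Let $N=\lceil1/\epsilon\rceil$ and $v_i=i/N$ for $0\le i\le N$. Choose $T$ with
$\psi(T)>1$. Since $g\le1$, the index $t=\theta^\top\phi$ is below $T$ almost
everywhere.

\paragraph{Polynomial tests.}
We claim that there is a degree $D$, depending only on $\psi$ and $N$, and
polynomials $R_1,\ldots,R_N$ of degree at most $D$ such that
\begin{equation}\label{eq:test}
 (v_i-g)_+\le(v_i-g)R_i(t)^2+1/N .
\end{equation}
If $\psi>v_{i-1}$ everywhere, take $R_i=0$. Otherwise let
$t_1=\max\{t':\psi(t')\le v_{i-1}\}$ and $t_2=\min\{t':\psi(t')\ge v_i\}$, so
that $t_1<t_2<T$. Take
\[
 R_i(t)=\left(\frac{T-t}{T-t_1}\right)^D,
\]
with $D$ so large that $R_i^2\le1/N$ on $[t_2,T]$. For $t\le t_1$, we have
$R_i\ge1$ and $v_i-g\ge0$. For $t_1<t<t_2$, we have $0\le v_i-g\le1/N$. For
$t_2\le t\le T$, we have $-1/N\le(v_i-g)R_i^2$ and $(v_i-g)_+=0$. This proves
\eqref{eq:test}.

Let $\Phi=(1,\phi)^{\otimes D}$. Then $R_i(t)=u_i^\top\Phi$, where the dimension
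of $\Phi$ and the norms of $u_i$ and $\Phi$ are polynomial in $d$.

\paragraph{Constraints.}
A forecast is a map $\pi$ from $\sX$ to distributions on $\{0,\ldots,N\}$.
Define a scalar and $N$ symmetric matrices by
\[
 G_0(\pi)=\nu'\Big(f-\sum_iv_i\pi_i-\frac1N\Big),\qquad
 G_i(\pi)=\nu'\{\pi_i(v_i-f)\Phi\Phi^\top\}\quad(1\le i\le N).
\]
The tuple $G(\pi)$ is affine in $\pi$. It has unbiased estimates
$\widehat G(\pi)$ whose Euclidean norm is at most some $b$ polynomial in $d$.
Write $G_+$ for the tuple of spectral positive parts. Then $\|G_+\|$ is the
distance from $G$ to the cone of negative semidefinite tuples.

Given $W=(\lambda,W_1,\ldots,W_N)$ with $\lambda\ge0$ and $W_i\succeq0$, we
construct a forecast with $\langle W,G(\pi)\rangle\le0$. At a point $x$, put
$c_0=-\lambda$ and $c_i=\Phi(x)^\top W_i\Phi(x)-\lambda\ge-\lambda$. It suffices
to ensure that
\begin{equation}\label{eq:response}
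 \sum_i\pi_i(x)\{v_i-f(x)\}c_i\le\lambda/N .
\end{equation}
If $c_N\le0$, put all mass on $N$. Then \eqref{eq:response} holds because
$f\le1$. Otherwise choose the first $i$ with $c_i\le0<c_{i+1}$, and mix $i$ and
$i+1$ so that $\pi_ic_i+\pi_{i+1}c_{i+1}=0$. The terms involving $f$ cancel, and
the left side equals $-\pi_ic_i/N\le\lambda/N$. This rule does not use $f$.

\paragraph{Approachability.}
Set $S_0=0$. At round $m$, let $\pi^m$ be the forecast constructed from
$(S_{m-1})_+$, and put $S_m=S_{m-1}+\widehat G(\pi^m)$ using fresh samples. Then
\[
 E\|(S_m)_+\|^2\le E\|(S_{m-1})_++\widehat G(\pi^m)\|^2
 \le E\|(S_{m-1})_+\|^2+b^2 .
\]
Let $\bar\pi$ be the average of $\pi^1,\ldots,\pi^n$. The difference
$S_n-nG(\bar\pi)$ is a sum of martingale increments, with second moment at most
$nb^2$. Hence $E\|G(\bar\pi)_+\|\le2b/\sqrt n$.

Return $\widehat g=\sum_iv_i\bar\pi_i$. By the definition of $G_0$,
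\[
 \nu'(\widehat g)\ge\nu'(f)-\nu'(1)/N-\|G(\bar\pi)_+\| .
\]
Convexity, $(v_0-g)_+=0$, \eqref{eq:test}, and $f\le g$ give
\[
 \nu'\{(\widehat g-g)_+\}
 \le\sum_{i\ge1}\nu'\{\bar\pi_i(v_i-g)_+\}
 \le\frac{\nu'(1)}N+\sum_{i\ge1}u_i^\top G_i(\bar\pi)u_i .
\]
The last sum is at most $\|G(\bar\pi)_+\|\sum_i\|u_i\|^2$. Markov's inequality,
with $n$ polynomial in $d$ and $1/\zeta$, completes the proof. The function
$\widehat g$ is evaluated from the $n$ stored tuples. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

First suppose $\sup\sigma>\tau_u$, and write $\nu_j=\nu(\sX_j)$. With
polynomially many samples, there is an event of probability $0.95$ on which
every retained stratum has $\nu_j\ge\varepsilon_1/(2d)$ and every other stratum
has $\nu_j\le2\varepsilon_1/d$. We show by induction that
\begin{equation}\label{eq:inv}
 \nu\{(w_l-\omega)_+\mathbf 1_{\sX_j}\}\le\varepsilon_1\nu_j
 \qquad\text{for every }j .
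\end{equation}
This holds for $l=0$.

Assume \eqref{eq:inv}. By Condition~\ref{A3} and \eqref{eq:cover}, almost
everywhere on $\sX_j$,
\[
 \B w_l-\omega\le\gamma P^*(w_l-\omega)_+
 \le\gamma C\varepsilon_1\frac{(\nu P)(\sX_j)}{\nu_j}\le\Delta .
\]
Thus Lemma~\ref{lem:reg} applies with $\nu'=\mathbf 1_{\sX_j}\nu$,
$\psi=(\sigma-\tau_\ell)/\tau$, $g=(\omega-\tau_\ell)/\tau$, and the function
$f$ in Algorithm~\ref{alg}. The measure $f\nu'$ can be sampled by
\eqref{eq:unbiased}. Take
\[
 \epsilon=\frac{\varepsilon_1}{2\tau},\qquad
 \zeta=\min\Big\{\frac{\epsilon\varepsilon_1}{2d},\frac1{20dK}\Big\}.
\]
The probability that some call fails is at most $0.05$. When all calls succeed,
\eqref{eq:inv} holds for $w_{l+1}$ on retained strata. It holds on the others
because $\tau_\ell\le\omega$.

On a retained stratum, the mass of $w_{l+1}$ is at least that of
$\B w_l-\Delta$ minus $\varepsilon_1\nu_j$. The other strata have total mass at
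most $2\varepsilon_1$, and $\B w_l-\Delta\le\tau_u$ there. Therefore
\[
 1-\nu(w_{l+1})\le\gamma\{1-\nu(w_l)\}+\Delta+(1+2\tau)\varepsilon_1 .
\]
It follows that
\[
 \|w_K-\omega\|_{L^1(\nu)}=1-\nu(w_K)+2\nu\{(w_K-\omega)_+\}
 \le\gamma^K+\frac{\Delta+(1+2\tau)\varepsilon_1}{1-\gamma}+2\varepsilon_1 .
\]
This is at most $\varepsilon$ for choices of $K$ and $\varepsilon_1$ that do not
depend on $d$.

If instead $\inf\sigma<\tau_\ell$, use
$\psi(t)=\{\tau_u-\sigma(-t)\}/\tau$, $g=(\tau_u-\omega)/\tau$, and
$f=(\tau_u-\B w_l-\Delta)/\tau$. Set $w_0=\tau_u$, and set
$w_{l+1}=\tau_u-\tau\widehat g$ on retained strata and $\tau_u$ elsewhere. The
same argument applies with $w_l-\omega$ replaced by $\omega-w_l$. \qed

\section{Construction of the hidden signal}

This section proves Lemma~\ref{lem:signal}. Asymptotic notation refers to
$k\to\infty$ with $p_0$ and $\sigma$ fixed. We use two classical facts
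\citep{timan}.
\begin{itemize}
\item \textit{Jackson's theorem.} On a fixed rectangle, every $L$-Lipschitz
function is uniformly within $O(L/m)$ of a polynomial of degree at most $m$ in
each variable.
\item \textit{Chebyshev bounds.} A polynomial $R$ of degree $m$ that is bounded
by one on $[-1,1]$ satisfies $|R(y)|\le(2|y|)^m$ for $|y|\ge1$, and its
coefficients have absolute sum $e^{O(m)}$.
\end{itemize}

\subsection{The signal}

Set
\[
 T=\frac{24}{p_0^2},\quad N=\lceil k^{1/4}\rceil,\quad\Omega=N\sqrt k,\quad
 J=k^2,\quad J'=\Big\lceil\frac J{T\Omega}\Big\rceil,\quad M=NJq .
\]
Let $\sZ=\{-M,\ldots,M\}^k\times\{0,\ldots,q-1\}$, with elements $z=(x,c)$.
Define the periodic bump
$\Lambda(y)=\{1-\operatorname{dist}(y,\mathbb Z)/p_0\}_+$. It is
$p_0^{-1}$-Lipschitz, with mean $p_0$ and mean square $2p_0/3$. Let $[\cdot]$
round each coordinate to the nearest integer, with ties rounded away from zero.
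With $j$ uniform on $\{J,\ldots,J+J'-1\}$ and $e\sim\chi_k$, put
\[
 f_s(x,c)=E_{j,e}\,\Lambda\Big(\frac{c-\langle s,[x/j]\rangle-e}{q}\Big).
\]
Averaging over $c$ gives $\mu(f_s)=p:=q^{-1}\sum_c\Lambda(c/q)=p_0+o(1)$.

Write $t=\langle s,x\rangle/(M\sqrt k)$ and $v=c/q$. Then $|t|\le\sqrt k$ and
$\mu(t^2)\le1$. Define $F(t,v)=E_j\Lambda(v-t\Omega J/j)$. Uniformly on $\sZ$,
\begin{equation}\label{eq:fF}
 |f_s-F(t,v)|\le\frac{k/2+q/k}{p_0q}+\chi_k(|e|>q/k)=o(1).
\end{equation}

\paragraph{Second moment.}
Since $0\le\Omega-\Omega J/j\le1/T$, we have
$|F(t,v)-\Lambda(v-t\Omega)|\le p_0|t|/24$. Averaging over $v$ and using
$\mu(|t|)\le1$ gives
\[
 \mu(f_s^2)\ge\frac{2p_0}3-\frac{p_0}{12}-o(1)\ge\frac p2 .
\]

\paragraph{Tails.}
Suppose $T\le|t|\le\sqrt k$, and put $\Delta=|t|\Omega/J\le N/k$. For large $k$,
the $J'$ points $t\Omega J/j$ are monotone in $j$, with consecutive gaps in
$[\Delta/2,\Delta]$. They lie in an interval of length $J'\Delta$, and
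$J'\Delta\ge1$. This interval meets at most $J'\Delta+2\le3J'\Delta$ of the
intervals of length $2p_0$ on which $\Lambda(v-\cdot)$ is nonzero. Each of those
contains at most $4p_0/\Delta+1$ points. Hence $F\le12p_0+3\Delta$, and
\eqref{eq:fF} gives
\begin{equation}\label{eq:tail}
 f_s\le14p_0\qquad\text{whenever }|t|\ge T .
\end{equation}

\subsection{Approximation within the model}

Let $\psi$ be either $\psi_0(y)=\{\sigma(y)-\sigma_-\}/\beta$ or
$\psi_1(y)=\{\sigma_+-\sigma(-y)\}/\beta$. Each is nondecreasing and uniformly
continuous, with limits $0$ and $1$. Choose preimages under $\psi$ of a
sufficiently fine finite grid in $(0,1)$, interpolate linearly, and extend by
constants. This gives a Lipschitz function $\iota:[0,1]\to\R$, independent of
$k$, with $|\psi(\iota(y))-y|\le\eta/8$.

The function $\iota\circ F$ is bounded and $O(\Omega)$-Lipschitz. By Jackson's
theorem, there is a polynomial $\widetilde R(t,v)$ of degree at most
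$m=\Theta(\Omega)$ in each variable such that, on $[-2T,2T]\times[-1,1]$,
\[
 |\psi(\widetilde R)-F|\le\eta/4,\qquad|\widetilde R|\le C_1=O(1).
\]
Define
\[
 R(t,v)=\widetilde R(t,v)-\Big(\frac{2t}{3T}\Big)^{4m},\qquad h=\psi(R(t,v)).
\]
For large $k$, there are three cases.
\begin{itemize}
\item If $|t|\le T$, the subtracted term is $o(1)$, so $|h-f_s|\le\eta/2$.
\item If $T<|t|\le2T$, monotonicity gives $h\le\psi(\widetilde R)\le f_s+\eta$.
\item If $y=|t|/T>2$, then $|\widetilde R|\le C_1y^m$ and $(2y/3)^4\ge1.5y$.
Thus $R\le(C_1-1.5^m)y^m$, which tends to $-\infty$ uniformly, and $h\le\eta$.
\end{itemize}
Hence $f_s-h\ge-\eta$ everywhere. The first case and \eqref{eq:tail} give
$f_s-h\le14p_0$. Chebyshev's inequality gives
$\mu(|f_s-h|)\le\eta/2+T^{-2}\le\eta$. Let $h_s^i$ be the function obtained
from $\psi_i$. This proves (c).

Let $\varphi$ list the monomials of degree at most $4m$ in $(x/M,c/q)$. There
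are at most $(k+2)^{4m}$ of them. The coefficients of $R$ in $(t,v)$ have
absolute sum $e^{O(m)}$, and substituting for $t$ multiplies this by at most
$k^{2m}$. The two functions in (a) are $\sigma(R)$ and $\sigma(-R)$ for the
respective polynomials $R$. After padding $\varphi$ with zeros, this proves (a).

Rounding is odd, so $f_s$, $h_s^0$ and $h_s^1$ depend on $(s,x)$ only through
$(s_1x_1,\ldots,s_kx_k)$. The law of this vector under $\mu$ does not depend on
$s$. This completes (b).

\subsection{Reduction from LWE}

For a scale $j\le2J$, let $\pi_j$ be the law of $[x/j]\bmod q$ when $x$ is
uniform. In one coordinate, every integer has at most $j$ preimages under
rounding. Each residue class contains at most $(2M/j+1)/q+1$ attainable
integers. Each residue therefore has probability at most
$(1+jq/M)/q\le(1+2/N)/q$. Hence
\[
 \pi_j\le\Gamma q^{-k},\qquad\Gamma=(1+2/N)^k\le e^{2k^{3/4}}.
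\]

To produce one element of $\sZ$ with label $y$, first draw $j$. Read challenge
samples $(a,c')$, accepting each with probability $q^k\pi_j(a)/\Gamma$, until
one is accepted. Draw $x$ uniformly subject to $[x/j]\equiv a\pmod q$. Then $x$
is uniform and independent of $j$. Finally, output $(x,c'+c''\bmod q)$, where
the probability of $c''$ is proportional to $\Lambda(c''/q)$ if $y=1$ and to
$1-\Lambda(c''/q)$ if $y=0$.

If the challenge samples are uniform, the output has law $\mu$. If they are LWE
samples with secret $s$, it has law $\mu_{s,y}$. Repetitions are independent
given $s$. Stopping after $\lceil k\Gamma\rceil$ trials and using polynomially
many random bits per draw changes the law of each output by $2^{-\Omega(k)}$.
A distinguisher violating (d) reads at most $2^{k^\alpha}$ outputs. It therefore
gives an LWE distinguisher that contradicts Condition~\ref{H} at any exponent
in $(\max\{\alpha,3/4\},1)$. \qed

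\section{Proofs of the lower bounds}

\subsection{The instances}\label{app:inst}

Since $\sigma$ is confined, $0<\sigma_-<1<\sigma_+<\infty$. Choose
$\omega_\star\in(1,\sigma_+)$, and choose $\omega_\circ\in(\sigma_-,1)$ with
$\varsigma:=\sigma_--\gamma\omega_\circ>0$. Put
\[
 \kappa=\min\Big\{\frac\gamma6,\frac{\varsigma}{6\sigma_+}\Big\},\qquad
 p_0=\frac\kappa{100},\qquad
 A=\Big\lceil\frac{4\sigma_+}{1-\gamma}\Big\rceil,
\]
and apply Lemma~\ref{lem:signal}.

\paragraph{Levels.}
Given keys $s_0,\ldots,s_k$, write $f_u=f_{s_u}$ and
$h_u=h_{s_u}^{u\bmod2}$. Let $g_u=\sigma_-+\beta h_u$ for even $u$ and
$g_u=\sigma_+-\beta h_u$ for odd $u$. Define
\[
 \bar g_u=\mu(g_u),\qquad e_u=f_u-h_u-\mu(f_u-h_u),\qquad
 \lambda_u=\frac{\mu\{(f_u-p)h_u\}}{p(1-p)} .
\]
Then
\begin{equation}\label{eq:g}
 g_u=\bar g_u+(-1)^u\beta\,(f_u-p-e_u).
\end{equation}
By Lemma~\ref{lem:signal}(b), $\bar g_u$ and $\lambda_u$ do not depend on the
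keys. By (b) and (c),
\[
 -2\eta\le e_u\le15p_0,\qquad\mu(|e_u|)\le2\eta,\qquad
 \lambda_u\ge\frac{p/2-\eta-p(p+\eta)}p\ge\frac14 .
\]

For $u<k$, set $\xi_u=e_u/(\kappa\lambda_{u+1})$. Then $\mu(\xi_u)=0$,
$\mu(|\xi_u|)\le8\eta/\kappa$, and $-p\le\xi_u\le0.6$. Thus
$p+\xi_u\in[0,1]$. Consider the experiment
\begin{equation}\label{eq:edge}
 z\sim\mu,\qquad y\sim\operatorname{Bernoulli}\{p+\xi_u(z)\},\qquad
 z'\sim\mu_{s_{u+1},y}.
\end{equation}
The density of $(z,z')$ relative to $\mu\otimes\mu$ is
\[
 K_u(z,z')=1+\xi_u(z)\,\frac{f_{u+1}(z')-p}{p(1-p)} .
\]
Both marginals equal $\mu$. Also $K_u\le1/p$, because both laws $\mu_{s,y}$ have
density at most $1/p$.

\paragraph{States and data law.}
The state space is $(\{0,\ldots,k\}\times\sZ)\cup\{\circ,\star\}$, with a single
action. The strata are the $k+1$ levels and the two extra states. Define
$w(u,z)=g_u(z)$, $w(\circ)=\omega_\circ$ and $w(\star)=\omega_\star$.

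On level $u$, let $\nu$ equal $\nu_u\mu$, where $\nu_u=\nu_02^{-u}$. Choose the
masses $\nu_\circ,\nu_\star$ so that $\nu(1)=\nu(w)=1$. As $\nu_0\to0$, these two
masses converge to positive limits, uniformly in $k$, because
$\omega_\circ<1<\omega_\star$. Fix a constant $\nu_0>0$ so small that both are
positive and
\begin{equation}\label{eq:hub}
 2\nu_0\sigma_+/\nu_\circ\le(1-\gamma)\omega_\circ .
\end{equation}

\paragraph{Transitions.}
From $(u,z)$, the chain moves as follows.
\begin{itemize}
\item If $u<k$, with probability $\kappa/\gamma$ it moves to $(u+1,z')$, where
$z'\sim K_u(z,\cdot)\mu$.
\item If $u>0$, with probability $2\kappa/\gamma$ it moves to $(u-1,z')$, where
$z'\sim K_{u-1}(\cdot,z)\mu$.
\item With the remaining probability $\ell_u\ge1/2$, it moves to $\circ$.
\end{itemize}
From $\circ$, it moves to a uniform point of level $u$ with probability
$\nu_u\ell_u/\nu_\circ$, and otherwise stays. These probabilities sum to less
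than one by \eqref{eq:hub}. The state $\star$ is absorbing. Since
$\nu_u=2\nu_{u+1}$, the kernel $P$ is reversible with respect to $\nu$. Thus
$P^*=P$.

\paragraph{Initial law and rewards.}
Put $\rho=w-\gamma Pw\le\sigma_+$. On the levels,
$\rho\ge\sigma_--3\kappa\sigma_+-\gamma\omega_\circ\ge\varsigma/2$. Also
$\rho(\circ)\ge0$ by \eqref{eq:hub}, and $\rho(\star)>0$. Since
$\nu(\rho)=1-\gamma$, the measure
\[
 d_0=\rho\nu/(1-\gamma)
\]
is a probability law.

Rewards take values in $\{0,A\}$. From $\circ$ or $\star$, the reward is $A$
with probability $\rho/A$. From $(u,z)$, it is zero unless the chain moves to
$\circ$, in which case it is $A$ with probability $\rho(u,z)/(A\ell_u)$. Hence
$r=\rho$.

The identity $w=\rho+\gamma Pw$ is now both the adjoint Bellman equation and the
Bellman equation. Their solutions are unique, so
\[
 \omega=Q=w .
\]
We call this the \emph{planted} instance with keys $s_0,\ldots,s_k$. The
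\emph{null} instance is defined in the same way, with $g_u$ replaced by
$\bar g_u$ and $K_u$ replaced by $1$. On each stratum, its function $\rho$ is
the average of the planted $\rho$. It does not depend on the keys.

Give each level its own copy of $\varphi$, and give $\circ$ and $\star$ one
indicator feature each. By Lemma~\ref{lem:signal}(a), $w\in\sW$ after padding to
dimension $d=(k+1)d_1+O(1)$. The null ratio is realizable through the constant
features, because $\bar g_u=\sigma(t)$ for some $|t|\le d_1$ by the intermediate
value theorem. Condition~\ref{A1} holds by confinement, and Condition~\ref{A3}
holds with $C=2/p_0$. This proves Theorem~\ref{thm:hard}(i), with $R_{\max}=A$.

\subsection{Cancellation and indistinguishability}

\begin{lemma}[Exact cancellation]\label{lem:cancel}
For $u<k$, there are constants $\rho_{u,0},\rho_{u,1}\in[0,2\sigma_+]$,
independent of the keys, such that
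\[
 \rho(u,\cdot)=\rho_{u,0}(1-f_u)+\rho_{u,1}f_u,\qquad
 (-1)^u(\rho_{u,1}-\rho_{u,0})\ge\beta/2 .
\]
\end{lemma}

\begin{proof}
Integrating against $K_u$ and $K_{u-1}$ gives
\[
 \gamma Pw(u,\cdot)=c_u+(-1)^{u+1}\kappa\beta\lambda_{u+1}\xi_u+b_u(f_u-p),
\]
where
\[
 c_u=\kappa\bar g_{u+1}+2\kappa\bar g_{u-1}+\gamma\ell_u\omega_\circ,\qquad
 b_u=\frac{2\kappa\,\mu(\xi_{u-1}g_{u-1})}{p(1-p)} .
\]
Terms with index $-1$ are omitted. By Lemma~\ref{lem:signal}(b), $b_u$ and $c_u$
do not depend on the keys. The middle term equals $-(-1)^u\beta e_u$, which is
exactly the error term in \eqref{eq:g}. Therefore
\[
 \rho(u,\cdot)=\bar g_u-c_u+\{(-1)^u\beta-b_u\}(f_u-p).
\]
Let $\rho_{u,y}$ be the right side with $f_u$ replaced by $y$.

Since $\mu(\xi_{u-1})=0$ and $g_{u-1}$ varies by at most $\beta$,
\[
 |b_u|\le\frac{16\beta\eta}{p(1-p)}\le64\beta p_0\le\beta/2 .
\]
The number $\bar g_u+(-1)^u\beta(y-p)$ is within $\beta\eta$ of $\sigma_-$ or
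$\sigma_+$. Also $0\le c_u\le\sigma_--\varsigma/2$. Hence
\[
 0\le\varsigma/2-65\beta p_0\le\rho_{u,y}\le\sigma_++65\beta p_0\le2\sigma_+ .
 \qedhere
\]
\end{proof}

For use with trajectories, define the probability law
$d_0'=(A\nu-d_0)/(A-1)$.

\begin{lemma}[Indistinguishability]\label{lem:hybrid}
Fix $\alpha<1$ and let $n\le2^{k^\alpha}$. Consider a dataset of $n$
transitions, $n$ draws from $d_0$, and $n$ draws from $d_0'$. Every circuit of
size $2^{k^\alpha}$ has advantage $o(1)$ in distinguishing the null instance from
a planted instance with independent uniform keys.
\end{lemma}

\begin{proof}
By increasing $\alpha$, we may absorb the cost of computing features from
states. For $0\le u\le k+1$, let $\mathcal D_u$ be the planted dataset with every
$\sZ$-coordinate at levels $u$ and above replaced by a fresh draw from $\mu$.
Then $\mathcal D_{k+1}$ is the planted dataset. The joint law of the strata and
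the binary rewards is the same in the planted and null instances, so
$\mathcal D_0$ is the null dataset. Level $k$ appears in the data with
probability $O(n2^{-k})$. This bounds the total variation distance between
$\mathcal D_{k+1}$ and $\mathcal D_k$.

Fix $u<k$. We claim that every level-$u$ coordinate of $\mathcal D_{u+1}$ can be
generated by drawing a bit $y$ and then sampling from $\mu_{s_u,y}$, with the
bits and all other data independent of $s_u$. There are four kinds of record.
\begin{enumerate}
\item \textit{Draws from $d_0$ or $d_0'$.} By Lemma~\ref{lem:cancel}, the
conditional law under $d_0$ is a mixture of $\mu_{s_u,0}$ and $\mu_{s_u,1}$, with
weights proportional to $(1-p)\rho_{u,0}$ and $p\rho_{u,1}$. For $d_0'$, replace
$\rho_{u,y}$ by $A-\rho_{u,y}/(1-\gamma)\ge0$.
\item \textit{Transitions from level $u$ to $\circ$.} Draw
$y\sim\operatorname{Bernoulli}(p)$, and give reward $A$ with probability
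$\rho_{u,y}/(A\ell_u)\le1$. The conditional probability of $y=1$ given the
coordinate $z$ is $f_u(z)$, so the reward has the required law.
\item \textit{Transitions from $\circ$ to level $u$, or between levels $u$ and
$u+1$.} Any coordinate at level $u+1$ has already been replaced. The level-$u$
coordinate therefore has law $\mu$, independently of the rest of the record.
Draw $y\sim\operatorname{Bernoulli}(p)$.
\item \textit{Transitions between levels $u-1$ and $u$, in either direction.}
Use \eqref{eq:edge} with $u-1$ in place of $u$. The function $\xi_{u-1}$ depends
on no key other than $s_{u-1}$.
\end{enumerate}
The remaining records do not involve $s_u$, again by Lemma~\ref{lem:cancel}.
This proves the claim.

Now condition on the bits and on all data other than the level-$u$ coordinates,
and hardwire them into the circuit. By Lemma~\ref{lem:signal}(d), the advantage
between $\mathcal D_{u+1}$ and $\mathcal D_u$ is at most $2^{-k^\alpha}$. The
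total advantage is at most $k2^{-k^\alpha}+O(n2^{-k})=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
In both kinds of instance, $V=\nu(w\rho)$. Thus
\[
 V_{\rm planted}-V_{\rm null}
 =\sum_{u=0}^k\nu_u\operatorname{Cov}_\mu\{g_u,\rho(u,\cdot)\}.
\]
For $u<k$, Lemma~\ref{lem:cancel} shows that the covariance equals
\[
 (-1)^u(\rho_{u,1}-\rho_{u,0})\,\beta\lambda_u\,p(1-p)\ge\beta^2p_0/32 .
\]
The term with $u=k$ is $O(2^{-k})$. Put $\varepsilon=\nu_0\beta^2p_0/100$. For
large $k$, the difference in values exceeds $2\varepsilon$ for every choice of
keys. Comparing an $\varepsilon$-accurate estimate with
$V_{\rm null}+\varepsilon$ would distinguish the two cases with advantage $1/3$.
This contradicts Lemma~\ref{lem:hybrid}.

A computation of length $\exp\{(\log d)^c\}$ with $c<4/3$ has circuits of size
$2^{k^\alpha}$ for some $\alpha<1$, which gives the final assertion.
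\end{proof}

\subsection{Proof of Theorem~\ref{thm:traj}}

Take the instances of Appendix~\ref{app:inst} with $\gamma=1/2$ and $k=H$. The
new MDP has an initial state and states $(x,i)$, where $x$ is an old state and
$i\in\{1,\ldots,H\}$ is a clock. Its discount is $\bar\gamma=2^{-1/H}$, and its
dynamics are as follows.
\begin{itemize}
\item From the initial state, action $0$ leads to $(x,1)$ with $x\sim d_0$. Every
other action leads to $(x,1)$ with $x\sim d_0'$.
\item From $(x,i)$ with $i<H$, action $0$ leads to $(x,i+1)$. From $(x,H)$, it
performs one step of the old chain, pays the old reward, and resets the clock
to $1$.
\item From any $(x,i)$, a nonzero action advances the clock cyclically and
redraws $x$ from $\nu$.
\end{itemize}
All other rewards are zero. The state $(x,i)$ has the features of $x$, and the
initial state has one additional indicator feature.

\paragraph{Realizability.}
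We have $d_0/A+(1-1/A)d_0'=\nu$ and $\nu P=\nu$. Under the logging policy, $x$
therefore has law $\nu$ at every positive time. Under the target policy, $x$ has
law $d_0P^m$ at time $mH+i$. Since $\bar\gamma^H=1/2$, the state occupancy ratio
is $\omega(x)$ at $(x,i)$ and is $1$ at the initial state. Substitution in the
Bellman equation shows that the value at $(x,i)$ is
$\bar\gamma^{H-i}Q(x)=\bar\gamma^{H-i}\omega(x)$. The expected discounted return
from the initial state is $\bar\gamma^Hd_0(Q)=V$. This proves (i).

\paragraph{Hardness.}
Consider $n\le2^{H^\alpha}$ logged steps, divided into trajectories in any way.
The actions are independent and uniform. With probability at least
$1-nA^{-H}$, no trajectory contains $H$ consecutive zero actions. Condition on
such an action sequence, and cut each trajectory wherever $x$ is freshly drawn.
The resulting pieces are independent given the instance.

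The first piece of a trajectory starts from $d_0$ or $d_0'$ and contains no step
of the old chain. Every other piece starts from $\nu$ and contains at most one
such step. Each piece can thus be simulated from one record of the dataset in
Lemma~\ref{lem:hybrid}. That lemma, at a slightly larger exponent, and the value
gap above prove (ii).

\paragraph{Upper bounds.}
Rewards after time $mH$ contribute at most $A2^{-m}$ to the return. It therefore
suffices to estimate the return over $O(H)$ steps, for which the importance
weights are at most $A^{O(H)}$.

For the sample bound, a trajectory whose first action is $0$ supplies a draw
from $d_0$. A trajectory whose action at time $H$ is $0$ supplies a transition of
the old chain started from $\nu$. Each event has probability $1/A$. The family
contains at most $2^{H(H+1)}+1$ ratios. Running the tournament in the proof of
Proposition~\ref{prop:easy}(iii) over this finite set, which needs no Lipschitz
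assumption, uses $O(H^2)$ trajectories. This proves (iii). \qed

\end{document}
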